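\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\corr}{corr}

\title{\textbf{Low-rank matrix completion under a single moment assumption: sharp rates and a computational barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrix completion when the parameter matrix has rank at most $r$, the response has a bounded moment of order $\alpha>1$, and nothing else is assumed. In particular, there is no incoherence, spikiness or conditional moment condition. With $n$ observations and $d$ rows and columns in total, the minimax rate in the normalized entrywise $\ell_q$ norm is $(rd/n)^{\min\{1/q-1/\alpha,\,1/2\}}$ for $1\le q\le\alpha$, without logarithmic factors. When $\alpha\ge2$, it is attained in polynomial time by a reweighted spectral method. When $\alpha<2$, that method has $\ell_1$ error $\sqrt r\,(d/n)^{1-1/\alpha}$. Up to a logarithm, this is the rate that Li, Tang and Zhang (arXiv:2112.04358) obtained in Frobenius norm under stronger conditions, and it exceeds the minimax rate by a power of $r$. We prove a low-degree lower bound that matches it for $4/3<\alpha<2$, and that exceeds the minimax rate by a power of $r$ for every $\alpha<2$.
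\end{abstract}

\section{Introduction}

Guarantees for noisy matrix completion usually rest on two kinds of uniformity: the signal is spread over the entries, and the noise is controlled at every entry. For light-tailed noise and bounded entries, Koltchinskii et al.\ (2011)~\cite{KLT} and Negahban and Wainwright (2012)~\cite{NW} obtained the Frobenius rate $\sqrt{rd\log d/n}$. Minsker (2018)~\cite{Minsker}, Fan et al.\ (2021)~\cite{FWZ}, Wang and Fan (2022)~\cite{WF} and Yu et al.\ (2024)~\cite{YSZ} reached comparable rates with two moments or slightly more, keeping a spikiness or incoherence condition. Ding et al.\ (2020)~\cite{DHS} showed that a rank-one spike can be found efficiently under finite-variance noise down to the Gaussian threshold.

Li et al.\ (2021)~\cite{LTZ} passed to infinite variance, as Sun et al.\ (2020)~\cite{SZF} had done for linear regression. For $\alpha\in(1,2]$ they proved the rate $\sqrt r\,(d\log d/n)^{1-1/\alpha}$ and suggested that it is sharp. Their theorem assumes bounded entries and a bound on $\E[\E(|\varepsilon|^\alpha\mid X)^{\log(d_1\vee d_2)}]$, which in effect controls the noise at every entry. Their theorem on index models, in contrast, asks only for an unconditional moment of the response.

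Much less is known when uniformity is dropped. Srebro et al.\ (2004)~\cite{SAJ} gave generalization bounds for low-rank predictors under bounded losses. Foygel and Srebro (2011)~\cite{FS} bounded the excess absolute loss by $\sqrt{rd\log d/n}$ for signals bounded in mean square. This gives recovery from noiseless data, but not consistency for the mean of a noisy response. Kelner et al.\ (2023)~\cite{Kelner} completed most rows and columns of an arbitrary low-rank matrix, with an error governed by the total size of the noise. Borgs et al.\ (2021)~\cite{BCCG} estimated unbounded graphons from binary data. The contrast between the two theorems of \cite{LTZ} suggests the following question:

\emph{Can a low-rank matrix be completed from one moment of the response alone, and is the factor $\sqrt r$ then necessary?}

We answer the first part by determining the minimax rate in every entrywise $\ell_q$ norm with $1\le q\le\alpha$. We also give a polynomial-time estimator that retains the rate of \cite{LTZ}, without its logarithm, in the strongest of these norms in which that is possible.

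The answer to the second part depends on computation. For $\alpha<2$ the minimax factor is $r^{1-1/\alpha}$. Nevertheless, for $4/3<\alpha<2$, improving on the order $\sqrt r$ would require a statistic that no low-degree polynomial can imitate. The closest result of this type that we know is due to Luo and Gao (2024)~\cite{LG}, for graphon estimation. Their gap comes from a block structure that is finer than low rank. Here the parameter set consists of all low-rank matrices, and the gap is produced by the tails: it is present for every $\alpha<2$ and absent for every $\alpha\ge2$.

Section~\ref{sec2} defines the estimators and states the three theorems. Section~\ref{sec3} lists what remains open. The proofs are in Appendix~\ref{app}.

\subsection*{Notation}
Matrices have size $d_1\times d_2$, and $d=d_1+d_2$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|_F$, $\|A\|_{\op}$ and $\sigma_k(A)$ for the Frobenius norm, the operator norm and the $k$-th largest singular value. For $a\in\R^k$, $\|a\|_q$ is the usual norm, $|a|_q=k^{-1/q}\|a\|_q$ is its normalized version, and $D_a$ is the diagonal matrix with diagonal $a$. We set $\sign(x)=1$ for $x>0$ and $\sign(x)=-1$ otherwise, and $\psi_\tau(x)=\sign(x)(|x|\wedge\tau)$. Both act entrywise on matrices. The constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$.

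\section{Parameter matrix estimation under a single moment condition}\label{sec2}

We observe $n$ independent copies of $(X,y)$ from the model
\begin{equation}\label{model}
y=\langle X,\Ts\rangle+\varepsilon,\qquad \E(\varepsilon\mid X)=0,
\end{equation}
where $X$ is uniform on the matrices $\sqrt{d_1d_2}\,e_je_k^T$. The law of the noise may depend on the entry in any way.

\begin{assumption}\label{ass}
For some $\alpha>1$ and $L>0$, we have $\rank(\Ts)\le r$ and $\E|y|^\alpha\le L$.
\end{assumption}

Let $\mathcal P_\alpha(r,L)$ be the set of laws satisfying \eqref{model} and Assumption~\ref{ass}. Errors are measured by
\[
\|\Theta\|_{(q)}=\big(\E|\langle X,\Theta\rangle|^q\big)^{1/q},\qquad\text{so that }\|\Theta\|_{(2)}=\|\Theta\|_F .
\]
Throughout, we use the exponents
\[
\gamma=\min\Big\{1-\frac1\alpha,\frac12\Big\},\qquad \bar\alpha=\alpha\vee2,\qquad \frac1p=\frac12+\frac1{\bar\alpha}.
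\]
Thus $p=1$ for $\alpha\le2$, $p\to2$ as $\alpha\to\infty$, and $1/p-1/\alpha=\gamma$ in all cases. Both of our estimators are functions of the unbiased matrix $\hS=\frac1n\sum_{i}y_iX_i$.

\subsection{A reweighted spectral estimator}\label{sec21}

The estimator learns weights for the rows and columns in place of truncating the responses. Let
\[
\mathcal W=\big\{\omega=(w,z)\in[1,\infty)^{d_1}\times[1,\infty)^{d_2}:\ |w|_{\bar\alpha/2}\le2,\ |z|_{\bar\alpha/2}\le2\big\},
\qquad A^\omega=D_w^{-1/2}AD_z^{-1/2}.
\]
If $2r>d_1\wedge d_2$, put $\widehat\Theta=\hS$. Otherwise start from $\omega_0=(1,\dots,1)$ and proceed as follows.
\begin{enumerate}
\item Given $\omega_t=(w,z)$, let the columns of $U$ and $V$ be the $2r$ leading left and right singular vectors of $\hS^{\omega_t}$. Form the vector
\[
\Lambda_t=\frac1{4r}\Big(\big(\|U_{j\cdot}\|_2^2/w_j\big)_{j},\ \big(\|V_{k\cdot}\|_2^2/z_k\big)_{k}\Big)\in\R^d,
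\]
and let $\omega_{t+1}$ be the Euclidean projection of $\omega_t+\Lambda_t$ onto the convex set $\mathcal W$.
\item Among $\omega_0,\dots,\omega_{d^2}$, let $\widehat\omega$ minimize $\sigma_{2r}(\hS^{\omega})$. Define $\widehat\Theta$ by requiring $\widehat\Theta^{\widehat\omega}$ to be the rank-$2r$ truncated singular value decomposition of $\hS^{\widehat\omega}$.
\end{enumerate}
This takes $O(d^2)$ singular value decompositions and convex projections.

\begin{theorem}\label{thm1}
Suppose Assumption~\ref{ass} holds and $n\ge d$. Then
\[
\E\big\|\widehat\Theta-\Ts\big\|_{(p)}\le C_\alpha L^{1/\alpha}\sqrt r\,\Big(\frac dn\Big)^{\gamma}.
\]
\end{theorem}

\begin{remark}
The conditions of Theorem 1 in Li et al.\ (2021)~\cite{LTZ} imply Assumption~\ref{ass}, with $L$ equal to their $L_\alpha$. Our bound has their dependence on $r$, $d$ and $n$, without the logarithm. Our norm is weaker than the Frobenius norm, and Theorem~\ref{thm2} shows that $p$ cannot be increased. The estimator does not use $L$, and it is the same for all $\alpha\in(1,2]$.
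\end{remark}

\begin{remark}
Good weights exist by Grothendieck's inequality. Le et al.\ (2017)~\cite{LLV} used a factorization of this kind to regularize sparse random graphs. Finding unknown good weights through a spectral separation oracle is an idea from Diakonikolas et al.\ (2016)~\cite{DKK}.
\end{remark}

\subsection{Minimax rates}\label{sec22}

For $\alpha<2$, a better rate is available at exponential cost. Let
\[
\mathcal S_k=\{\sign(A):\rank(A)\le k\},\qquad
\|A\|_{\mathcal S_k}=\max_{S\in\mathcal S_k}\frac{|\langle A,S\rangle|}{\sqrt{d_1d_2}},
\]
and define
\[
\widetilde\Theta\in\operatorname*{argmin}_{\rank(\Theta)\le r}\big\|\Theta-\hS\big\|_{\mathcal S_{2r}} .
\]
This is a minimum distance estimator in the sense of Yatracos (1985)~\cite{Yat}. Its analysis counts sign patterns, as in Srebro et al.\ (2004)~\cite{SAJ}.

\begin{theorem}\label{thm2}
Let $\alpha>1$, $1\le q\le\alpha$ and $rd\le n\le d_1d_2$. Then, up to factors depending only on $\alpha$,
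\[
\inf_{\check\Theta}\ \sup_{\mathcal P_\alpha(r,L)}\E\big\|\check\Theta-\Ts\big\|_{(q)}
\ \asymp\ L^{1/\alpha}\Big(\frac{rd}{n}\Big)^{\min\{\frac1q-\frac1\alpha,\ \frac12\}} .
\]
The rate is attained by $\widehat\Theta$ when $\alpha\ge2$ and by $\widetilde\Theta$ when $\alpha<2$. If $q>p$, the entries of the estimator are clipped at $\tau/\sqrt{d_1d_2}$, where $\tau=(Ln/(rd))^{1/\alpha}$. The upper bound does not need $n\le d_1d_2$, and the lower bound holds for all $q\ge1$.
\end{theorem}

\begin{remark}
The phase transition lies on the curve $1/q=1/2+1/\alpha$. In Frobenius norm the rate is $(rd/n)^{1/2-1/\alpha}$ for $\alpha>2$, and uniform consistency is impossible for $\alpha\le2$. In the norm $\|\cdot\|_{(1)}$, a second moment of the response already gives the parametric rate $\sqrt{rd/n}$, in polynomial time.
\end{remark}

\subsection{A computational barrier under infinite variance}\label{sec23}

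For $\alpha<2$ and $q=1$, the two theorems differ by the factor $r^{1/\alpha-1/2}$. We examine this gap in the low-degree framework of Hopkins and Steurer (2017)~\cite{HS} and Schramm and Wein (2022)~\cite{SW}.

A law of $(X,y)$ is drawn from a prior, with responses in a fixed finite set. A sample of $\mathrm{Poisson}(n)$ size is then drawn from that law. The data are summarized by the counts $n_{jky}$ of observations of entry $(j,k)$ with response $y$. Polynomials in the counts include polynomials in the entries of $\sum_i g(y_i)X_i$, for every transformation $g$ of the response. Write $\corr(f,x)=\E[fx]/(\E f^2\,\E x^2)^{1/2}$, where the expectations include the prior, and put
\[
\varphi_\alpha(r)=\begin{cases}\sqrt r,&4/3<\alpha<2,\\ \sqrt r/\log r,&\alpha=4/3,\\ r^{2\gamma},&1<\alpha<4/3.\end{cases}
\]

\begin{theorem}\label{thm3}
Let $1<\alpha<2$ and $r=Q^m$, where $Q\ge5$ is a power of $5$ and $m\ge1$ is odd. Suppose $d_1=d_2\ge r^{4m}$ and $n\ge r^{m+2}d_1$. Then there is a prior with the following two properties.

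(1) For every entry $(j,k)$ and every polynomial $f$ in the counts of degree at most $d_1^{1/18}/4$,
\[
\corr\big(f,\Ts_{jk}\big)\le Cd_1^{-1/4}.
\]

(2) Let $\check\Theta$ be any estimator based on $\lfloor n/2\rfloor$ observations such that
\begin{equation}\label{beat}
\sup_{\mathcal P_\alpha(r,L)}\E\big\|\check\Theta-\Ts\big\|_{(1)}\le c_\alpha Q^{-2}L^{1/\alpha}\varphi_\alpha(r)\Big(\frac dn\Big)^{\gamma}.
\end{equation}
Apply it to the Poisson sample, with output zero if the sample is too small. Then the average over $(j,k)$ of $\corr\big(\sign(\check\Theta_{jk}),\Ts_{jk}\big)$ is at least $1/2$.
\end{theorem}

\begin{remark}
With $Q=5$, every rank $r\ge5$ is within a factor $25$ of an admissible one, and the size conditions hold when $\log^2r\le c\log\min\{d_1,n/d_1\}$. For $4/3<\alpha<2$ the barrier then matches Theorem~\ref{thm1} up to a constant; see Table~\ref{tab}. With $m$ fixed and $Q$ growing, $r$ may be a power of $d$, at the cost of the factor $Q^{-2}=r^{-2/m}$. Taking $m$ large gives, for every $\alpha<2$, a gap that is polynomial in the dimension.
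\end{remark}

\begin{table}[ht]
\centering
\caption{Worst-case $\|\cdot\|_{(1)}$ risk in units of $L^{1/\alpha}(d/n)^\gamma$, up to constants. The middle row is for $Q=5$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
&$1<\alpha<4/3$&$4/3<\alpha<2$&$\alpha\ge2$\\
\midrule
Minimax (Theorem~\ref{thm2})&$r^{\gamma}$&$r^{\gamma}$&$\sqrt r$\\
Low-degree barrier (Theorem~\ref{thm3})&$r^{2\gamma}$&$\sqrt r$&no gap\\
Polynomial time (Theorem~\ref{thm1})&$\sqrt r$&$\sqrt r$&$\sqrt r$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Theorem~\ref{thm3} is unconditional. The further conclusion that no polynomial-time estimator satisfies \eqref{beat} is not proved. It needs the hypothesis that, on this prior, efficient algorithms cannot reach a constant correlation when low-degree polynomials cannot. The nonzero responses form a labelled stochastic block model below its Kesten--Stigum threshold. For fixed $r$, the hypothesis is therefore an instance of the usual hardness conjecture for such models; see Decelle et al.\ (2011)~\cite{DKMZ} and Heimlicher et al.\ (2012)~\cite{HLM}.
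\end{remark}

\begin{remark}
The exponent $4/3$ arises as follows. We write a low-rank kernel as a sum of layers. Layer $i$ is about $Q^i$ times a difference of two nonnegative kernels whose nontrivial eigenvalues are about $Q^{-2i}$. It can be spread over about $Q^{4i}$ observations per row before it crosses the Kesten--Stigum threshold. Its cost in $\alpha$-th moment is then about $Q^{i(4-3\alpha)}$, which is summable exactly when $\alpha>4/3$.

This decomposition is the new ingredient of the proof. It is inspired by the mixtures of Riesz products in M\'ela (1982)~\cite{Mela}, and by the replacement of the hypercube with a space of polynomials in Barak et al.\ (2015)~\cite{short}. Once it is available, part (1) follows by the cumulant method of \cite{SW}. Bounds of that kind for unlabelled block models are due to Sohn and Wein (2025)~\cite{SohnWein} and Chin et al.\ (2025)~\cite{CMSW}.
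\end{remark}

\section{Concluding remarks}\label{sec3}

One moment of the response suffices for matrix completion, and it determines the minimax rate in each entrywise norm. Finite variance is the dividing line for computation: with it the minimax rate is attained efficiently, and without it there is a low-degree barrier.

Two questions are left open. For $\alpha\le4/3$, the barrier does not meet the upper bound $\sqrt r$, and we do not know which is closer to the truth. For $1<q<\alpha<2$, we have not determined the best efficient rate. Finally, the conditional moments in our hard instance vary greatly between entries. Theorem~\ref{thm3} therefore concerns $\mathcal P_\alpha(r,L)$, and makes no claim about the narrower class of \cite{LTZ}.

\appendix
\section{Proofs}\label{app}

Write $X_i=\sqrt{d_1d_2}\,e_{j_i}e_{k_i}^T$ and $N=\hS-\Ts$. Let $p'\in(2,\infty]$ be conjugate to $p$, so that $1/p'+1/\bar\alpha=1/2$. Define
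\[
\|A\|_\diamond=\sup\Big\{\frac{a^TAb}{\sqrt{d_1d_2}}:\ |a|_{p'}\le1,\ |b|_{p'}\le1\Big\}.
\]

\subsection{Proof of Theorem~\ref{thm1}}

The first two lemmas are deterministic. The other two bound $\E\|N\|_\diamond$.

\begin{lemma}\label{fact}
For every matrix $A$ there is $\omega\in\mathcal W$ with $\|A^\omega\|_{\op}\le2\|A\|_\diamond$.
\end{lemma}

\begin{proof}
This is a standard factorization argument. Grothendieck's inequality (see \cite{Pisier}) states that, for a real matrix $B$ and unit vectors $\xi_j,\zeta_k$ in a real Hilbert space,
\[
\sum_{j,k} B_{jk}\langle\xi_j,\zeta_k\rangle\le2\max_{\epsilon_j,\epsilon'_k=\pm1}\sum_{j,k} B_{jk}\epsilon_j\epsilon_k'.
\]
Let $(a,b)$ be a square-integrable random vector in $\R^d$, and put $\bar a_j=(\E a_j^2)^{1/2}$ and $\bar b_k=(\E b_k^2)^{1/2}$. Taking $B_{jk}=A_{jk}\bar a_j\bar b_k$ gives
\[
\frac{\E\,a^TAb}{\sqrt{d_1d_2}}\le2\|A\|_\diamond|\bar a|_{p'}|\bar b|_{p'}\le\|A\|_\diamond\big(|\bar a^2|_{p'/2}+|\bar b^2|_{p'/2}\big).
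\]
The exponents $p'/2$ and $\bar\alpha/2$ are conjugate. Hence there are $w,z\ge0$ with $|w|_{\bar\alpha/2},|z|_{\bar\alpha/2}\le1$ such that
\[
\frac{\E\,a^TAb}{\sqrt{d_1d_2}}\le\|A\|_\diamond\,\E\Big[\frac1{d_1}\sum_jw_ja_j^2+\frac1{d_2}\sum_kz_kb_k^2\Big].
\]
Both sides are affine in $(w,z)$ and linear in the second moment matrix of $(a,b)$, which we may normalize to have trace one. By the minimax theorem, a single pair $(w,z)$ works for all $(a,b)$. Take $(a,b)$ deterministic, replace it by $(sa,b/s)$ and optimize over $s>0$. This gives
\[
a^TAb\le2\|A\|_\diamond\Big(\sum_jw_ja_j^2\Big)^{1/2}\Big(\sum_kz_kb_k^2\Big)^{1/2}.
\]
Adding $1$ to every weight yields the required $\omega$.
\end{proof}

\begin{lemma}\label{det}
If $\rank(\Ts)\le r$, then $\|\widehat\Theta-\Ts\|_{(p)}\le70\sqrt r\,\|N\|_\diamond$.
\end{lemma}

\begin{proof}
Let $\delta=2\|N\|_\diamond$, and choose $\omega^*=(w^*,z^*)\in\mathcal W$ with $\|N^{\omega^*}\|_{\op}\le\delta$. We first show that
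\begin{equation}\label{resid}
\big\|(\widehat\Theta-\hS)^{\widehat\omega}\big\|_{\op}\le4\delta .
\end{equation}
If $2r>d_1\wedge d_2$, this is trivial with $\widehat\omega=\omega_0$.

Otherwise, suppose that $\sigma_{2r}(\hS^{\omega_t})>4\delta$ at some step, which forces $\delta>0$. For $x\in\R^{2r}$ put
\[
a=D_w^{-1/2}Ux,\qquad b=D_z^{-1/2}Vx,\qquad B(x)=\sum_jw^*_ja_j^2+\sum_kz_k^*b_k^2 .
\]
The quadratic form $B$ is nonnegative and has trace $4r\langle\omega^*,\Lambda_t\rangle$. The subspace $\{x:\Ts b=0\}$ has dimension at least $r$, and on it
\[
4\delta\|x\|_2^2\le a^T\hS b=a^TNb\le\delta B(x)/2 .
\]
So the trace of $B$ is at least $8r$, that is, $\langle\omega^*,\Lambda_t\rangle\ge2$. On the other hand $\langle\omega_t,\Lambda_t\rangle=1$, and $\|\Lambda_t\|_2\le1$ because all weights are at least one. Projection onto $\mathcal W$ does not increase the distance to $\omega^*$, so
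\[
\|\omega_{t+1}-\omega^*\|_2^2\le\|\omega_t-\omega^*\|_2^2-1 .
\]
Since $\|\omega_0-\omega^*\|_2\le\|\omega_0-\omega^*\|_1\le d$, this cannot happen for all of $t=0,\dots,d^2$. This proves \eqref{resid}.

Let $\Delta=\widehat\Theta-\Ts$, and let $\bar\omega=(\bar w,\bar z)$ be the coordinatewise maximum of $\widehat\omega$ and $\omega^*$. Increasing the weights does not increase $\|A^\omega\|_{\op}$, so $\|\Delta^{\bar\omega}\|_{\op}\le5\delta$. Also $\rank(\Delta)\le3r$. H\"older's inequality with $1/p=1/2+1/\bar\alpha$ gives
\[
\|\Delta\|_{(p)}\le\|\Delta^{\bar\omega}\|_F\big(|\bar w|_{\bar\alpha/2}|\bar z|_{\bar\alpha/2}\big)^{1/2}\le20\sqrt{3r}\,\delta\le70\sqrt r\,\|N\|_\diamond.\qedhere
\]
\end{proof}

\begin{lemma}\label{vc}
If $1<\alpha\le2$, then $\E\|N\|_{\mathcal S_k}\le CL^{1/\alpha}(kd/n)^{\gamma}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
By Warren's theorem \cite{Warren}, $M\ge v$ real polynomials of degree at most two in $v$ variables realize at most $(8eM/v)^v$ patterns of nonzero signs. The entries of a matrix of rank at most $k$ are quadratic polynomials in $v=kd$ variables. Zero entries are handled by subtracting a small positive constant from each polynomial. Since $64e<2^8$, no $8kd$ entries are shattered. Hence $\mathcal S_k$ has VC dimension less than $8kd$.

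Let $\mathcal S$ be a class of $\pm1$-valued functions of VC dimension $V$, and let $F$ be a fixed function. The uniform entropy bound \cite[Theorems 2.6.4 and 2.14.1]{VW} gives
\[
\E\sup_{S\in\mathcal S}|(P_n-P)(FS)|\le C\sqrt{V\,PF^2/n},
\]
where $P_n$ is the empirical measure. Now $\langle N,S\rangle/\sqrt{d_1d_2}=(P_n-P)(yS)$, with $S$ regarded as a function of the sampled entry. Split $y$ into $\psi_\tau(y)$ and the remainder. Since $\E\psi_\tau(y)^2\le L\tau^{2-\alpha}$ and $\E|y-\psi_\tau(y)|\le L\tau^{1-\alpha}$,
\[
\E\|N\|_{\mathcal S_k}\le C\sqrt{L\tau^{2-\alpha}kd/n}+2L\tau^{1-\alpha}.
\]
Take $\tau=(Ln/(kd))^{1/\alpha}$.
\end{proof}

\begin{lemma}\label{high}
If $\alpha>2$ and $n\ge d$, then $\E\|N\|_\diamond\le C_\alpha L^{1/\alpha}\sqrt{d/n}$.
\end{lemma}

\begin{proof}
Let $g_i$ be independent standard Gaussians, and put $\Gamma(a,b)=\sum_ig_iy_ia_{j_i}b_{k_i}$. By symmetrization,
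\[
\E\|N\|_\diamond\le\frac Cn\,\E\sup_{|a|_{p'},|b|_{p'}\le1}\Gamma(a,b).
\]
Condition on the sample, and define $\rho\in[0,\infty)^{d_1}$ by $\rho_j^2=\frac{d_1}n\sum_{i:j_i=j}y_i^2$.

Say that a number $x$ has level $0$ if $|x|\le1$, and level $l\ge1$ if $2^{l-1}<|x|\le2^l$. Superscripts denote restriction to the coordinates with the indicated levels. Then
\[
\Gamma(a,b)=\sum_{l\ge0}\Gamma(a^{\ge l},b^{l})+\sum_{l\ge0}\Gamma(a^{l},b^{>l}).
\]
We bound the first sum; the second is handled by exchanging rows and columns.

Each of $a^{\ge l}$ and $b^l$ is supported on at most a fraction $\eta_l=\min\{1,2^{-(l-1)p'}\}$ of its coordinates. Let $\mathcal A_l$ be the set of $a$ with $|a|_{p'}\le1$ and at most $\eta_ld_1$ nonzero coordinates. Let $\mathcal B_l$ be the set of $b\in\{0,\pm1\}^{d_2}$ with at most $\eta_ld_2$ nonzero coordinates. Since $2^{-l}b^l$ lies in the convex hull of $\mathcal B_l$, the first sum is at most
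\[
\sum_{l\ge0}2^l\max_{b\in\mathcal B_l}\sup_{a\in\mathcal A_l}\Gamma(a,b).
\]

Fix $b\in\mathcal B_l$. Then $\Gamma(a,b)=\sum_ja_j\xi_j$, where the $\xi_j$ are independent centered Gaussians with variances at most $n\rho_j^2/d_1$. H\"older's inequality with exponents $p',\alpha,2$ gives
\[
\E_g\sup_{a\in\mathcal A_l}\Gamma(a,b)\le d_1\sqrt{\eta_l}\,\E_g|\xi|_\alpha\le C_\alpha\sqrt{nd_1\eta_l}\,|\rho|_\alpha .
\]
For each $a\in\mathcal A_l$, the variance of $\Gamma(a,b)$ is at most $\frac n{d_1}\sum_ja_j^2\rho_j^2\le n|\rho|_\alpha^2$. By Gaussian concentration, the supremum is sub-Gaussian about its mean with this variance proxy. Since $\log|\mathcal B_l|\le\eta_ld_2\log(2e/\eta_l)$, we obtain
\[
\E_g\max_{b\in\mathcal B_l}\sup_{a\in\mathcal A_l}\Gamma(a,b)\le C_\alpha|\rho|_\alpha\sqrt{nd\,\eta_l\log(2e/\eta_l)} .
\]
The series $\sum_l2^l\sqrt{\eta_l\log(2e/\eta_l)}$ converges because $p'>2$. So the first sum contributes at most $C_\alpha\sqrt{nd}\,|\rho|_\alpha$.

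It remains to bound $\E|\rho|_\alpha$. Let $n_j$ be the number of observations in row $j$. Given the $i$-th observation, $n_{j_i}-1$ is binomial with parameters $n-1$ and $1/d_1$. As $n\ge d_1$, H\"older's inequality yields
\[
\E|\rho|_\alpha^\alpha\le\frac1{d_1}\Big(\frac{d_1}n\Big)^{\alpha/2}\sum_{i=1}^n\E\big[n_{j_i}^{\alpha/2-1}|y_i|^\alpha\big]\le C_\alpha L.\qedhere
\]
\end{proof}

For $\alpha\le2$ we have $p'=\infty$, so $\|N\|_\diamond\le\|N\|_{\mathcal S_1}$. Theorem~\ref{thm1} now follows from Lemma~\ref{det}, together with Lemma~\ref{vc} for $\alpha\le2$ and Lemma~\ref{high} for $\alpha>2$.\qed

\subsection{Proof of Theorem~\ref{thm2}}

\emph{Upper bound.} Put $\epsilon=rd/n$, so that $\tau=(L/\epsilon)^{1/\alpha}$. A matrix $\Delta$ of rank at most $2r$ has $\sign(\Delta)\in\mathcal S_{2r}$, and hence $\|\Delta\|_{(1)}=\|\Delta\|_{\mathcal S_{2r}}$. By the definition of $\widetilde\Theta$,
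\[
\|\widetilde\Theta-\Ts\|_{(1)}\le\|\widetilde\Theta-\hS\|_{\mathcal S_{2r}}+\|N\|_{\mathcal S_{2r}}\le2\|N\|_{\mathcal S_{2r}}.
\]
Let $\bar\Theta=\widetilde\Theta$ if $\alpha<2$, and $\bar\Theta=\widehat\Theta$ otherwise. Lemma~\ref{vc} and Theorem~\ref{thm1} give, respectively,
\[
\E\|\bar\Theta-\Ts\|_{(p)}\le C_\alpha L^{1/\alpha}\epsilon^\gamma=C_\alpha\tau\epsilon^{1/p}.
\]
This settles $1\le q\le p$, by monotonicity of the norms.

Now let $p<q\le\alpha$. Put $\theta=\langle X,\Ts\rangle$ and $\bar\theta=\langle X,\bar\Theta\rangle$ for an independent $X$. Jensen's inequality gives $\E|\theta|^\alpha\le L$. Taking norms with respect to $X$,
\[
\|\psi_\tau(\bar\theta)-\theta\|_{L^q}\le(2\tau)^{1-p/q}\|\bar\theta-\theta\|_{L^p}^{p/q}+(L\tau^{q-\alpha})^{1/q}.
\]
By concavity, the right side has expectation at most $C_\alpha\tau\epsilon^{1/q}=C_\alpha L^{1/\alpha}\epsilon^{1/q-1/\alpha}$.

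\medskip
\emph{Lower bound.} Assume $d_1\le d_2$, and let $b$ be an integer with $\lfloor d_1d_2/n\rfloor\le b\le\lfloor d_1/r\rfloor$. Take $r$ disjoint groups of $b$ rows, and call their entries active. Set
\[
\pi=\frac{br}{d_1},\qquad h=\Big(\frac L\pi\Big)^{1/\alpha},\qquad\beta=\frac15\sqrt{\frac{d_1d_2}{nb}}\le\frac13 .
\]
Give each pair consisting of a group and a column an independent uniform sign $\varsigma$. On the $b$ entries of that pair, let $y=\pm h$ with mean $\varsigma\beta h$. On inactive entries let $y=0$. Every law obtained in this way belongs to $\mathcal P_\alpha(r,L)$.

Flipping one sign changes the law of the sample by a Kullback--Leibler divergence
\[
\frac{nb}{d_1d_2}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3nb\beta^2}{d_1d_2}=\frac3{25},
\]
and so by at most $1/4$ in total variation. Therefore any estimator has expected absolute error at least $\frac34\beta h$ for the mean response at each active entry. Jensen's inequality over the active entries shows that its Bayes risk is at least
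\[
\frac34\pi^{1/q}\beta h=\frac3{20}L^{1/\alpha}\pi^{\frac1q-\frac1\alpha-\frac12}\sqrt{\frac{rd_2}n}.
\]
The largest admissible $b$ gives $\pi\asymp1$, and the smallest gives $\pi\asymp rd/n$. These two choices give the two exponents.\qed

\subsection{Proof of Theorem~\ref{thm3}}

\subsubsection*{Step 1: a decomposition into nonnegative layers}

Let $G$ be the additive group of symmetric $m\times m$ matrices over $\F_Q$, with its uniform distribution. Then $|G|=r^{(m+1)/2}\le r^m$.

Let $\varrho$ be the quadratic character of $\F_Q^\times$. Since $Q\equiv1\pmod4$, the evaluation of quadratic Gauss sums \cite[Chapter 5]{LN} allows us to fix a nontrivial additive character $\mathbf e$ with
\[
\sum_{t\in\F_Q}\mathbf e(ct^2)=\varrho(c)\sqrt Q\qquad\text{for all }c\neq0.
\]
The characters of $G$ are $\chi_M(A)=\mathbf e(\operatorname{tr}MA)$ for $M\in G$. We write $P=\sum_M\widehat P(M)\chi_M$ for the Fourier expansion of a function $P$ on $G$.

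A matrix $M\in G$ of rank $k$ is congruent to $\operatorname{diag}(c_1,\dots,c_k,0,\dots,0)$ with all $c_l\ne0$. Put $\varrho(M)=\prod_{l\le k}\varrho(c_l)$, the empty product being $1$. For $x$ uniform on $\F_Q^m$ and $c\ne0$,
\begin{equation}\label{gauss}
\E\,\mathbf e(c\,x^TMx)=\varrho(M)\big(\varrho(c)Q^{-1/2}\big)^{\rank M}.
\end{equation}
In particular, $\varrho(M)$ does not depend on the diagonalization. Define
\[
\Phi=\sum_{\rank M=1}\varrho(M)\chi_M .
\]

\begin{lemma}\label{layers}
The function $\Phi$ is real, is a combination of $r-1$ characters, and satisfies $\E\Phi^2=r-1$ and $\E|\Phi|\ge\frac34\sqrt r$. With $J=(m+1)/2$, there are functions $P_i^\pm\ge1$ on $G$ such that
\[
\Phi=\sum_{i=0}^JQ^{i+1/2}\big(P_i^+-P_i^-\big),\qquad\E P_i^\pm\le2,\qquad\big|\widehat{P_i^\pm}(M)\big|\le Q^{1-2i}\quad(M\ne0).
\]
\end{lemma}

\begin{proof}
Each rank-one $M$ equals $cxx^T$ for exactly $Q-1$ pairs $(c,x)$, and then $\varrho(M)=\varrho(c)$. So there are $Q^m-1=r-1$ such matrices. Using $\sum_{c\ne0}\varrho(c)=0$ and \eqref{gauss}, for $A$ of rank $k$ we get
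\[
\Phi(A)=\frac1{Q-1}\sum_{c\ne0}\varrho(c)\sum_{x\in\F_Q^m}\mathbf e(c\,x^TAx)=\varrho(A)\,Q^{m-k/2}\,\mathbf 1\{k\text{ is odd}\}.
\]
Thus $\Phi$ is real, and $\E\Phi^2=r-1$ by Parseval's identity. Since $m$ is odd, $|\Phi|=\sqrt r$ on invertible matrices. A union bound over the lines of $\F_Q^m$ shows that $A$ is singular with probability at most $1/(Q-1)\le1/4$. This gives the bound on $\E|\Phi|$.

If $M\ne0$ is a sum of two rank-one symmetric matrices, then the range of each lies in the range of $M$, which has dimension at most two. There are fewer than $Q^2$ such decompositions. Hence
\begin{equation}\label{square}
\big|\widehat{\Phi^2}(M)\big|\le Q^2\qquad(M\ne0).
\end{equation}

Next define
\[
s_i=Q^{1/2-i},\qquad T_s=\sum_{M\in G}\varrho(M)s^{\rank M}\chi_M,\qquad R_s=\frac{T_s-T_{-s}}{2s}.
\]
Let $i\ge1$, and let $x_1,\dots,x_{2i-1}$ be independent and uniform on $\F_Q^m$. By \eqref{gauss}, the random matrix $cx_1x_1^T+\sum_{l=2}^{2i-1}x_lx_l^T$ has density $T_{\varrho(c)s_i}$. Hence $T_{s_i}$ and $T_{-s_i}$ are both nonnegative with mean one. Set
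\begin{align*}
P_0^\pm&=1+\tfrac12T_{\pm s_1},\\
P_i^\pm&=1+\tfrac12T_{\pm s_{i+1}}+\tfrac1{2Q}T_{\mp s_i}\qquad(1\le i<J),\\
P_J^\pm&=1+\tfrac14(1\pm s_{J+1}\Phi)^2+\tfrac1{2Q}T_{\mp s_J}.
\end{align*}
These functions are at least $1$. Their means are at most $2$, since $s_{J+1}^2r=Q^{-2}$.

Because $s_i/Q=s_{i+1}$, the quotient $(P_i^+-P_i^-)/s_{i+1}$ equals $R_{s_1}$ for $i=0$, equals $R_{s_{i+1}}-R_{s_i}$ for $1\le i<J$, and equals $\Phi-R_{s_J}$ for $i=J$. These telescope to $\Phi$, and $1/s_{i+1}=Q^{i+1/2}$.

It remains to bound the nontrivial Fourier coefficients by $s_i^2=Q^{1-2i}$. For $i=0$ this is immediate. For $i\ge1$, the two multiples of $\Phi$ contained in $P_i^\pm$ are $\pm\frac12s_{i+1}\Phi$ and $\mp\frac1{2Q}s_i\Phi$, and they cancel. If $i<J$, the remaining coefficients are at most $\frac12s_{i+1}^2+\frac1{2Q}s_i^2\le s_i^2$ in absolute value. If $i=J$, they are at most $\frac14s_{J+1}^2Q^2+\frac1{2Q}s_J^2\le s_J^2$, by \eqref{square}.
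\end{proof}

\subsubsection*{Step 2: the prior}

Put
\[
Z=\sum_{i=0}^JQ^{i(4/\alpha-3)},\qquad\beta=\frac{d_1}{8Q^2n},\qquad h=\Big(\frac L{8\beta}\Big)^{1/\alpha},\qquad a=\frac{\beta h}{Z\sqrt Q},
\]
and for $0\le i\le J$ let $\beta_i=\beta Q^{i(1+4/\alpha)}/Z$ and $h_i=hQ^{-4i/\alpha}$. Then
\begin{equation}\label{ids}
\sum_{i=0}^J\beta_iQ^{-4i}=\beta,\qquad\beta_ih_i=aQ^{i+1/2}.
\end{equation}
For $A\in G$, define a distribution $K(\cdot\mid A)$ on $\{0,\pm h_0,\dots,\pm h_J\}$ by
\[
K(\pm h_i\mid A)=\beta_iP_i^\pm(A),
\]
with the remaining mass at $0$. To see that this is legitimate, note that $P_i^\pm\le|G|\,\E P_i^\pm\le2|G|$ and $Q^{4J}=Q^2r^2$. So the mass off zero is at most
\[
4|G|\beta Q^{4J}\le\frac{r^{m+2}d_1}{2n}\le\frac12 .
\]

Draw $u_j$ and $v_k$ independently and uniformly from $G$. Let the response at entry $(j,k)$ have law $K(\cdot\mid u_j-v_k)$. This is the prior. We record three of its properties.

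\emph{The mean.} By \eqref{ids} and Lemma~\ref{layers}, the mean response at entry $(j,k)$ is
\[
\theta_{jk}:=\sqrt{d_1d_2}\,\Ts_{jk}=a\,\Phi(u_j-v_k).
\]
Each character contributes a matrix of rank one, so $\rank(\Ts)<r$.

We have $Z\le C_\alpha$ if $\alpha>4/3$, and $Z\le2\log r$ if $\alpha=4/3$. If $\alpha<4/3$, then $Z\le C_\alpha\sqrt Q\,r^{2/\alpha-3/2}$, because $Q^J=\sqrt{Qr}$. Moreover $\beta h=(L/8)^{1/\alpha}\beta^\gamma$ and $\gamma<1/2$. Therefore
\begin{equation}\label{size}
a\sqrt r\ge c_\alpha Q^{-2}L^{1/\alpha}\varphi_\alpha(r)(d/n)^\gamma .
\end{equation}

\emph{The moment.} Let $H(A)=\sum_y|y|^\alpha K(y\mid A)$. By \eqref{ids}, $\E H\le4\beta h^\alpha=L/2$. Since $H\ge0$, also $\E H^2\le|G|(\E H)^2$. The variables $u_j-v_k$ are uniform and pairwise independent. By Chebyshev's inequality, the average of $H(u_j-v_k)$ over all entries exceeds $L$ with probability at most $|G|/d_1^2$. Outside this event, the law drawn from the prior belongs to $\mathcal P_\alpha(r,L)$.

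\emph{The Kesten--Stigum bound.} Given $(u,v)$, the counts $n_{jky}$ are independent Poisson variables with means $\mu_y(u_j-v_k)$, where $\mu_y=nd_1^{-2}K(y\mid\cdot)$. We have $\mu_y\ge b_y$, where $b_{\pm h_i}=nd_1^{-2}\beta_i$ and $b_0=nd_1^{-2}/2$. For $M\ne0$, Lemma~\ref{layers} and \eqref{ids} give
\[
\sum_{y\ne0}\frac{|\widehat\mu_y(M)|^2}{b_y}\le\frac{2n}{d_1^2}\sum_{i=0}^J\beta_iQ^{2-4i}=\frac1{4d_1}.
\]
Also $\widehat\mu_0(M)=-\sum_{y\ne0}\widehat\mu_y(M)$ and $\sum_{y\ne0}b_y\le b_0$. By the Cauchy--Schwarz inequality, the term $y=0$ obeys the same bound. Thus
\begin{equation}\label{ks}
\sum_y\frac{|\widehat\mu_y(M)|^2}{b_y}\le\frac1{2d_1}\qquad(M\ne0).
\end{equation}

\subsubsection*{Step 3: proof of part (1)}

By symmetry we may take $(j,k)=(1,1)$. Put $\phi=\Phi(u_1-v_1)$, and let $D\le d_1^{1/18}/4$ be the degree of $f$. For an index $\iota=(j,k,y)$, write $\mu_\iota=\mu_y(u_j-v_k)$ and $b_\iota=b_y$. For a tuple $I=(\iota_1,\dots,\iota_t)$, let $\mu^I$, $b^I$ and $\partial_I$ be the corresponding products and partial derivative. Let $\kappa_I$ be the joint cumulant of $\phi,\mu_{\iota_1},\dots,\mu_{\iota_t}$.

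The expectation $F(\mu)$ of $f$ under independent Poisson counts with mean vector $\mu$ is a polynomial of degree at most $D$. Parseval's identity for the Charlier polynomials, followed by $\mu^I\ge b^I$ and Jensen's inequality, gives
\[
\E f^2=\sum_{t\ge0}\frac1{t!}\sum_{|I|=t}\E\big[\mu^I(\partial_IF(\mu))^2\big]\ge\sum_{t\ge0}\frac1{t!}\sum_{|I|=t}b^I\big(\E\,\partial_IF(\mu)\big)^2 .
\]
The generating function of the $\kappa_I$ is $\E[\phi e^{\langle z,\mu\rangle}]/\E e^{\langle z,\mu\rangle}$. Comparing coefficients gives the cumulant expansion
\[
\E[f\phi]=\E[F(\mu)\phi]=\sum_{t=1}^D\frac1{t!}\sum_{|I|=t}\kappa_I\,\E\,\partial_IF(\mu).
\]
There is no term $t=0$, because $\E\phi=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cum}
\frac{(\E[f\phi])^2}{\E f^2}\le\sum_{t=1}^D\frac1{t!}\sum_{|I|=t}\frac{\kappa_I^2}{b^I}.
\end{equation}

\emph{Bounding the cumulants.} Fix the positions $(j_l,k_l)$, $1\le l\le t$, of a tuple $I$. Together with $(j_0,k_0)=(1,1)$ they form a bipartite multigraph $\mathcal H$ with $t+1$ edges. Cumulants of order at least two are multilinear and ignore constants, so
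\[
\kappa_I=\sum_{M_0,\dots,M_t\ne0}\widehat\Phi(M_0)\prod_{l=1}^t\widehat\mu_{y_l}(M_l)\cdot\kappa_{\mathbf M},
\]
where $\kappa_{\mathbf M}$ is the joint cumulant of the variables $\chi_{M_l}(u_{j_l}-v_{k_l})$, $0\le l\le t$.

Call a set of edges balanced if, at every vertex, the $M_l$ of its incident edges sum to zero. The product of the variables in a set has mean $1$ if the set is balanced, and mean $0$ otherwise. Hence
\[
\kappa_{\mathbf M}=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!,
\]
where $\Pi$ runs over the partitions of the edges into balanced sets.

Suppose $\kappa_{\mathbf M}\ne0$. Then the whole edge set is balanced, so every vertex has degree at least two. Also $\mathcal H$ is connected, since a joint cumulant of two independent families vanishes. Let $g=t+2-|V(\mathcal H)|$ be its cycle rank, so that $1\le g\le t$. A balanced assignment $\mathbf M$ is determined by its values off a spanning tree, so there are at most $|G|^g$ of them.

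The two edges at a vertex of degree two lie in the same block of every $\Pi$. Joining such pairs divides the edges into chains. There is one chain if $\mathcal H$ is a cycle. Otherwise there are at most $3(g-1)$, because $\sum_{x\in V(\mathcal H)}(\deg x-2)=2(g-1)$. A set of size $k$ has at most $k^k$ ordered partitions, so $|\kappa_{\mathbf M}|\le(3t)^{3g}$. Now $|\widehat\Phi|\le1$, the bound \eqref{ks} and the triangle inequality in $\ell_2$ give
\[
\sum_{y_1,\dots,y_t}\frac{\kappa_I^2}{b^I}\le|G|^{2g}(3t)^{6g}(2d_1)^{-t}.
\]

\emph{Counting the multigraphs.} Start from the edge $(1,1)$. While unused edges remain, leave a visited vertex along an unused edge, and walk along unused edges until a visited vertex is reached. This is possible because $\mathcal H$ is connected and has minimum degree at least two. Each walk raises the cycle rank by one. So there are $g$ walks, and they introduce $t-g$ new vertices in all.

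Each walk is specified by its start, its length, its end and its new vertices. There are therefore at most $(t+1)^{3g}d_1^{t-g}$ multigraphs, and each arises from at most $t!$ sequences of positions. The right side of \eqref{cum} is thus at most
\[
\sum_{t=1}^D2^{-t}\sum_{g\ge1}\Big(\frac{|G|^2(3t)^9}{d_1}\Big)^g\le\frac{2|G|^2}{d_1}\sum_{t\ge1}2^{-t}(3t)^9\le\frac C{\sqrt{d_1}}.
\]
Here we used $|G|^2\le\sqrt{d_1}$ and $(3D)^9\le\sqrt{d_1}/2$. Since $\E\phi^2\ge1$ and $\Ts_{11}$ is a positive multiple of $\phi$, part (1) follows.

\subsubsection*{Step 4: proof of part (2)}

By \eqref{size}, the constant in \eqref{beat} can be chosen so that the worst-case risk of $\check\Theta$ is at most $a\sqrt r/10$. Let $\mathcal E$ be the event that the law drawn from the prior lies in $\mathcal P_\alpha(r,L)$ and the sample size is at least $n/2$. Since $d_1\ge5^4$ and $n\ge5^7$,
\[
\mathbb P(\mathcal E^c)\le\frac{|G|}{d_1^2}+\frac4n\le5^{-6}.
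\]
Put $\check\theta_{jk}=\sqrt{d_1d_2}\,\check\Theta_{jk}$. For every entry,
\[
\sign(\check\theta_{jk})\,\theta_{jk}\ge|\theta_{jk}|-2|\check\theta_{jk}-\theta_{jk}|\mathbf 1_{\mathcal E}-2|\theta_{jk}|\mathbf 1_{\mathcal E^c}.
\]
Average over the entries and take expectations. Lemma~\ref{layers} gives $\E|\theta_{jk}|\ge\frac34a\sqrt r$ and $\E\theta_{jk}^2\le a^2r$. Applying the Cauchy--Schwarz inequality to the last term, we obtain
\[
\frac1{d_1d_2}\sum_{j,k}\E\big[\sign(\check\theta_{jk})\,\theta_{jk}\big]\ge a\sqrt r\Big(\frac34-\frac15-\frac2{125}\Big)\ge\frac{a\sqrt r}2 .
\]
Dividing by $(\E\theta_{jk}^2)^{1/2}\le a\sqrt r$ completes the proof.\qed

\end{document}
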